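\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Dense Singularities of the Mean Cycle Time\\ in Third-Order Stochastic Discrete Event\\ Dynamic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study max-plus linear systems with independent and identically distributed transition matrices whose entries are independent exponential random variables or nonnegative constants. Exact formulas for the mean cycle time are known for many such systems of order two. We show that no piecewise analytic formula can cover order three.

For matrices of any order $n\geq3$ with a single exponential entry on the diagonal, we describe a nonempty open set of constant entries on which, for every rate, the mean cycle time is nowhere infinitely differentiable. Under a rational independence condition, and with one constant outside a meagre set, it also satisfies no algebraic differential equation as a function of the rate. The order three is the least possible: for every second-order matrix of the class, the mean cycle time is analytic in the constants outside a closed countable union of hyperplanes.
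\end{abstract}

\section{Introduction}

Production lines, communication protocols and other systems with synchronization are often described by a vector equation that is linear in the max-plus semiring. When some activity times are random, the main performance measure is the mean growth rate of the state vector, called the mean cycle time or the Lyapunov exponent.

Exact evaluation of this quantity has advanced one matrix at a time. Second-order matrices with exponential entries lead to rational functions of the rates \cite{Olsder,Resing,JeanMarie,Krivulin2}. In \cite{Krivulin}, Krivulin allows constant entries as well and obtains elementary formulas for several second-order matrices with one random entry. These results raise the question of whether larger matrices have such formulas too, with only the length of the computation standing in the way.

We answer this question in the negative. Already for third-order matrices with one exponential entry, the singularities of the mean cycle time are dense in an explicit open subset of the eight-dimensional space of constants. No analytic expression represents the mean cycle time on any open part of this subset, however small. We also prove that this cannot happen for second-order matrices with exponential and constant entries.

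The proof expands the mean cycle time in powers of the rate. The coefficients are piecewise polynomial in the constants, and we locate a dense set of their breakpoints by analyzing the volume of a polytope. An interpolation inequality then transfers the singularities to the mean cycle time itself. Section~\ref{S-PO} states the problem and reviews earlier work, Sections~\ref{S-Three} and \ref{S-Two} present the results, and the Appendix contains the proofs.

\section{Preliminary Observations}\label{S-PO}

\subsection{A Motivating Example}

A station starts to prepare its $k$th message when the previous one has been sent, and needs a random time $\alpha_k$ to do so. Its output is regulated by sliding windows and a token bucket (see, e.g., \cite{Berger}). At most two messages may be sent in a window of length $b$, and at most three in a window of length $b+d$. The bucket receives one token per time $c$ and has depth $1+L/c$. The sending epochs satisfy
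\begin{multline}\label{E-example}
x(k)=\max\Bigl(x(k-1)+\alpha_k,\ x(k-2)+b,\ x(k-3)+b+d,\\
\max_{i<k}\bigl(x(i)+(k-i)c-L\bigr)\Bigr).
\end{multline}

With only the first two terms, this is the system with a zero row that is solved in \cite{Krivulin}. The third-order systems considered below reduce to \eqref{E-example}. Thus our result concerns, in particular, the dependence of the throughput of this station on the depth of the bucket.

\subsection{Problem Representation and Preliminary Analysis}

Let $A(1),A(2),\ldots$ be independent and identically distributed matrices of order $n$. Their entries are independent, and each is an exponential random variable or a nonnegative constant. The system is
$$
\bm z(k)=A(k)\bm z(k-1),\qquad \bm z(0)=(0,\ldots,0)^T,
$$
where matrix products use maximum as addition and ordinary addition as multiplication. All scalar formulas are in ordinary notation. With $\|\cdot\|$ denoting the largest entry, the mean cycle time
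$$
\lambda=\lim_{k\to\infty}\frac1k\|\bm z(k)\|=\lim_{k\to\infty}\frac1k\mathsf E\|\bm z(k)\|
$$
exists with probability one \cite{Kingman}.

The function $\lambda$ is Lipschitz continuous in the vector $\bm a$ of constant entries. If there is a single random entry, with rate $\mu$, a change of the time unit gives
\begin{equation}\label{E-scale}
\lambda(\mu,\tau\bm a)=\tau\lambda(\tau\mu,\bm a),\qquad\tau>0.
\end{equation}

\subsection{Previous Results}

For a second-order matrix with four exponential entries of rate $\mu$, one has $\lambda=407/(228\mu)$ \cite{Olsder,Resing}. Unequal rates are treated in \cite{JeanMarie,Krivulin2}. A typical result with a constant entry is \cite{Krivulin}
$$
A(k)=\begin{pmatrix}\alpha_k&c\\0&0\end{pmatrix},\qquad
\lambda=\frac c2+\frac{e^{-\mu c}}{\mu}+\frac{3\arctan\sqrt{4e^{\mu c}-1}-\pi}{\mu\sqrt{4e^{\mu c}-1}}.
$$
For higher orders, formulas are available under structural assumptions such as a block triangular form \cite{Garg}. Petri nets with exponential and concurrent deterministic delays are analyzed numerically in \cite{Lindemann}.

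Series expansions and analyticity of $\lambda$ in the probabilities with which the matrices are drawn are studied in \cite{Baccelli,Gaubert}. Our expansion in the rate is of the same light-traffic type. Computational hardness is proved in \cite{Blondel}. It concerns matrices of growing order and leaves open the existence of a formula for a fixed order.

The closest results on singularities come from percolation on infinite graphs. Krishnan, Rassoul-Agha and Sepp\"al\"ainen \cite{Krishnan} obtain a dense set of points of nondifferentiability for first-passage percolation with shifted weights that have at least two atoms. Foss, Konstantopoulos and Pyatkin \cite{Foss} use a regenerative series to find all such points for last-passage percolation on the complete directed graph with two-valued weights. In both cases optimal paths tie with positive probability, and concavity or convexity prevents the resulting corners from cancelling. Our system has three nodes and one random entry with a density. The singularities that we use occur in high derivatives, where cancellation has to be excluded by a separate argument.

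\section{Results for Matrices of Order Three and Higher}\label{S-Three}

\subsection{Matrices With One Random Entry}

Let $\alpha_k$ be exponential with rate $\mu$, and consider
$$
A(k)=\begin{pmatrix}\alpha_k&a_{12}&a_{13}\\a_{21}&a_{22}&a_{23}\\a_{31}&a_{32}&a_{33}\end{pmatrix}.
$$
Put $b=a_{12}+a_{21}$, $c=a_{33}$, $d=a_{22}$ and $L=2c-a_{13}-a_{31}$. Let $\mathcal K\subset\mathbb R^8$ be the open convex cone of positive constants such that
\begin{equation}\label{E-cone}
\begin{gathered}
d<b/2<c<2b/3,\qquad a_{13}+a_{31}<b-c,\\
a_{21}+a_{32}<a_{31}+c,\qquad a_{12}+a_{23}<a_{13}+c.
\end{gathered}
\end{equation}
For example, it contains the constants of the matrix
$$
\begin{pmatrix}\alpha_k&6&1\\6&1&1\\1&1&7\end{pmatrix}.
$$

\begin{theorem}\label{T-main}
\textup{(a)} For every $\mu>0$, there is no nonempty open subset of $\mathcal K$ on which $\lambda$ is of class $C^\infty$.

\smallskip\noindent
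Now fix all constants except $a_{13}$ so that $b,c,d$ are linearly independent over $\mathbb Q$. Let $I$ be the interval of values of $a_{13}$ for which the constants lie in $\mathcal K$.

\smallskip\noindent
\textup{(b)} For almost every $\mu>0$, the function $a_{13}\mapsto\lambda$ is not of class $C^\infty$ on any open subinterval of $I$.

\smallskip\noindent
\textup{(c)} For all $a_{13}\in I$ outside a meagre set, the analytic function $\mu\mapsto\lambda$ is differentially transcendental. That is, it satisfies no equation $\Phi(\mu,\lambda,\lambda',\ldots,\lambda^{(r)})=0$ with a nonzero complex polynomial $\Phi$ on any interval.
\end{theorem}

Part (a) excludes closed formulas in the following sense.

\begin{corollary}\label{C-formula}
Fix $\mu>0$ and a nonempty open set $O\subset\mathcal K$. There is no countable family of analytic functions, defined on open sets, such that at each point of $O$ one of them equals $\lambda$.
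\end{corollary}

\begin{proof}
The set on which $\lambda$ agrees with a given member of the family is a countable union of closed sets. By Baire's theorem, one of these sets would have an interior point in $O$, contrary to (a).
\end{proof}

This rules out finite expressions in elementary or analytic special functions, even with countably many cases. It does not rule out infinite series, one of which is given next. Note also that part (c) does not identify a particular matrix with the stated property.

\subsection{Location of the Singularities}

By \eqref{E-scale} we may take $b=1$. Then \eqref{E-cone} implies
\begin{equation}\label{E-range}
0<d<1/2<c<2/3,\qquad c<3c-1<L<2c.
\end{equation}

For $\bm t=(t_1,\ldots,t_l)$ with $t_k\geq0$, let $W_l(\bm t)$ be the value of $x(l)$ in \eqref{E-example} when $\alpha_k=t_k$, $x(0)=0$, and terms with negative indices are omitted. Write $|\bm t|=t_1+\cdots+t_l$.

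\begin{proposition}\label{P-series}
For constants in $\mathcal K$ with $b=1$, we have $\lambda=1/\mu+F(\mu,L)$, where
\begin{equation}\label{E-series}
F(\mu,L)=e^{-4\mu}\sum_{l\geq1}\mu^l\int_{[0,2]^l}\bigl(W_l(\bm t)-|\bm t|\bigr)e^{-\mu|\bm t|}\,d\bm t.
\end{equation}
For every $M>0$ there is a bounded complex domain containing $[0,M]$ on which $F$ is holomorphic in $\mu$ and bounded uniformly in $L\in(3c-1,2c)$. Its Taylor coefficients $P_m(L)$ at $\mu=0$ are continuous and piecewise polynomial, with coefficients and breakpoints in the field $\mathbb Q(c,d)$.
\end{proposition}

\begin{proposition}\label{P-break}
Assume \eqref{E-range}, and let $1,c,d$ be linearly independent over $\mathbb Q$. Let $p,g$ be positive integers such that
\begin{equation}\label{E-L0}
L_0=p(2c-1)-g(2-3c)
\end{equation}
lies in $(3c-1,2c)$. Then $P_{2p+3g}$ is given by different polynomials on the two sides of $L_0$.
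\end{proposition}

The numbers $2c-1$ and $2-3c$ are positive and have an irrational ratio, so the points \eqref{E-L0} are dense in $(3c-1,2c)$.

The example explains their origin. Two messages sent in one unit of time raise the content of the bucket, measured in time units, by $2c-1$. Three messages sent in two units lower it by $2-3c$. At the value $L_0$, a sequence of such moves takes the bucket exactly from empty to full.

\subsection{Higher Orders and Other Distributions}

For $n>3$, border the matrix with positive constants smaller than all eight original ones. Replacing each new node by node 3 does not decrease the weight of any path in the graph of the matrix, so $\lambda$ is unchanged. Hence Theorem~\ref{T-main} and Corollary~\ref{C-formula} hold for every order $n\geq3$, on a nonempty open subset of the space of all $n^2-1$ constants.

They also hold if $\alpha_k$ has density $\mu f(\mu t)$, where $f$ is any probability density that is analytic on $[0,\infty)$ and has $f(0)>0$ and a finite mean. In Proposition~\ref{P-series}, one replaces $1/\mu$ by $\mathsf E\alpha_1$, the factor $e^{-\mu|\bm t|}$ by $\prod_kf(\mu t_k)$, and $e^{-4\mu}$ by $(1-\int_0^2\mu f(\mu t)\,dt)^2$. The Taylor coefficients of $f$ are adjoined to the field, and the first integral in \eqref{E-Pm} below acquires the factor $f(0)^m$. Nothing else in the proof depends on the distribution.

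\section{Results for Matrices of Order Two}\label{S-Two}

The next result shows that the order three is minimal, for any number and position of exponential entries.

\begin{theorem}\label{T-two}
Let $n=2$, and let each entry be exponential with a fixed rate or a nonnegative constant. Suppose that the constants are affine functions of a parameter $\bm\theta$ ranging over an open subset of a Euclidean space. Then $\lambda$ is analytic in $\bm\theta$ outside a closed countable union of hyperplanes.
\end{theorem}

The reason is that, up to finitely many corrections, the relations among the constants that can produce a singularity involve multiples of a single quantity, the difference of the diagonal entries. In \eqref{E-L0} there are two independent quantities.

\appendix
\section{Solution Procedures}

\subsection{Systems of Difference Inequalities}\label{A-diff}

We encode a system of difference inequalities by a directed multigraph. The vertices are the variables, one of which, the root, is fixed at zero. An edge $u\to v$ of weight $\omega$ stands for $v-u\geq\omega$. Its \emph{slack} is $v-u-\omega$, and it is \emph{tight} if the slack is zero. Some edges may be required to be tight.

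A \emph{cycle} is a simple cycle of the underlying undirected graph. Once it is oriented, its weight is the sum of the weights of its forward edges minus that of its backward edges. A cycle of tight edges has weight zero.

The usual cycle criterion for solvability shows that the signs of the cycle weights determine which sets of edges can be tight. Hence they determine the face lattice of the solution polyhedron. A vertex of the polyhedron is specified by a spanning tree of tight edges, so its coordinates are signed sums of weights. While the signs stay fixed, the polyhedra therefore have a common triangulation whose vertices are linear in the weights.

Suppose that the weights are affine in a parameter $\varepsilon$. A cycle is \emph{resonant} at $\varepsilon_0$ if its weight is not constant and all its edges are tight at some solution for $\varepsilon=\varepsilon_0$.

\begin{lemma}\label{L-slice}
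Let the solution sets be bounded, and integrate a polynomial over them with respect to fixed linear coordinates that determine the solution. The result is piecewise polynomial in $\varepsilon$, with coefficients and breakpoints in any field containing the data. It is a polynomial near every $\varepsilon_0$ at which no cycle is resonant.
\end{lemma}

\begin{proof}
For $\varepsilon$ in a compact interval, the pairs of a solution and $\varepsilon$ form a polytope. Between consecutive $\varepsilon$-coordinates of its vertices, the slices have a common triangulation with vertices affine in $\varepsilon$. This gives the first assertion.

If no cycle is resonant at $\varepsilon_0$, then at any solution the slopes of the weights of the tight edges are differences of a function on the vertices. Moving the variables at these speeds keeps the tight edges tight and gives solutions on both sides of $\varepsilon_0$. Thus the polytope has no vertex over $\varepsilon_0$.
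\end{proof}

The next lemma gives a condition under which a breakpoint does occur. The treatment of a single cycle, by reversing inequalities, is the classical wall-crossing argument \cite{Paradan,Berline}. We need to combine many cycles that resonate simultaneously.

\begin{lemma}\label{L-wall}
Let $Q(\varepsilon)$ be the bounded solution set of a system with no required equalities, whose weights have integer slopes. Suppose that for some $r\geq1$:
\begin{enumerate}
\item every cycle resonant at $0$ has at least $r+1$ edges;
\item those with exactly $r+1$ edges can be oriented to have weight $\varepsilon$, and then all have the same number of backward edges;
\item at some point of $Q(0)$ the tight edges are exactly the edges of one such cycle.
\end{enumerate}
Then $\operatorname{vol}Q(\varepsilon)$ is given by different polynomials on the two sides of $0$.
\end{lemma}

\begin{proof}
Add edges to and from the root that confine the variables to a large box and are never tight for small $\varepsilon$. The volume is a continuous function of the vector of all weights. It is a polynomial on each of the finitely many regions where the cycle weights have fixed signs.

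Add $\eta\zeta_e$ to the weight of each edge $e$, where the $\zeta_e$ are linearly independent over $\mathbb Q$ and $\eta>0$ is small. On a fixed small interval around $0$, the weight of a cycle $\gamma$ can now vanish only if it was a nonzero multiple of $\varepsilon$. It then vanishes at one point $\varepsilon_\gamma=O(\eta)$, and these points are distinct. Let $J_\gamma$ be the polynomial for the volume to the right of $\varepsilon_\gamma$ minus that to the left. If $\gamma$ was not resonant, compactness and Lemma~\ref{L-slice} give $J_\gamma=0$ for small $\eta$.

Let $\gamma$ be resonant, with $r'+1$ edges. Orient it so that its perturbed weight $\omega$ increases with $\varepsilon$, and let $\beta$ be its number of backward edges. The slacks $\sigma_e$ satisfy
$$
\sum_{e\text{ forward}}\sigma_e-\sum_{e\text{ backward}}\sigma_e=-\omega.
$$
In the indicator function of the polytope, substitute $1_{\{\sigma_e\geq0\}}=1-1_{\{\sigma_e<0\}}$ for every backward edge of $\gamma$, and expand. All terms but one omit an edge of $\gamma$. They describe bounded sets with no cycle of weight zero at $\varepsilon_\gamma$, so their volumes are polynomial near $\varepsilon_\gamma$.

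The remaining term is $(-1)^\beta$ times the volume of a set on which $\sum_{e\in\gamma}|\sigma_e|=-\omega$. This set is empty for $\omega>0$. For $\omega<0$ its volume is $O(|\omega|^{r'})$, since $r'$ of the slacks can be taken as coordinates. Therefore
$$
J_\gamma(\varepsilon)=(-1)^{\beta+1}(-\omega)^{r'}v_\gamma(\varepsilon),\qquad v_\gamma(\varepsilon_\gamma)\geq0,
$$
with a polynomial $v_\gamma$. For the cycle in condition 3, all other inequalities are strict in a fixed neighbourhood of the given point. Hence, for this cycle, $v_\gamma(\varepsilon_\gamma)$ is bounded away from zero as $\eta\to0$.

The $J_\gamma$ are restrictions of finitely many polynomials in the weights, so their coefficients remain bounded. Their sum tends to the difference $J$ of the two polynomials in the statement. Thus
$$
J^{(r)}(0)=\lim_{\eta\to0}\sum_\gamma J_\gamma^{(r)}(\varepsilon_\gamma).
$$
Terms with $r'>r$ vanish. By condition 2, no two of the others have opposite signs, and one is bounded away from zero. Hence $J\neq0$.
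\end{proof}

\subsection{A Series for the Mean Cycle Time}\label{A-series}

We prove Proposition~\ref{P-series}. By \eqref{E-example}, $W_l(\bm t)$ is the largest weight of a partition of $\{1,\ldots,l\}$ into blocks of consecutive indices of four kinds:
\begin{itemize}
\item a \emph{singleton} $\{k\}$, of weight $t_k$;
\item a \emph{pair}, of weight $1$, or a \emph{triple}, of weight $1+d$;
\item a \emph{long block} of any length $i\geq1$, of weight $ic-L$.
\end{itemize}

We first check that $W_l$ is the $(1,1)$ entry of $A(l)\cdots A(1)$. This entry is the largest weight of a path from node 1 to itself, and such a path splits into loops at node 1 and excursions from it. Adding the last three inequalities in \eqref{E-cone} gives $a_{23}+a_{32}<c$. Together with $d<c$ and the last two inequalities, this shows that an excursion visiting node 3 loses no weight if node 2 is replaced by node 3 throughout. It then has the weight of a long block.

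An excursion of length $i$ that visits only node 2 has weight $1+(i-2)d$. Since $2d<1$, it can be replaced by pairs and at most one triple. Long blocks of length one have negative weight and do not affect the maximum. This proves the claim. Since all entries are nonnegative, $\mathsf EW_l\leq\mathsf E\|\bm z(l)\|\leq\mathsf EW_{l+2}$, and so $\lambda=\lim\mathsf EW_l/l$.

If $t_k\geq2$, there is an optimal partition in which $k$ is a singleton. Indeed, a pair or a triple has weight less than $2$, and cutting $k$ out of a long block costs at most $c+L<2$. Hence $W_l-|\bm t|$ is the sum of the same quantities over the maximal runs of indices with $t_k<2$. Moreover,
$$
0\leq W_l(\bm t)-|\bm t|\leq l.
$$
A maximal run is bordered by two values that are at least $2$, an event of probability $e^{-4\mu}$. Summing over the positions and lengths of the runs, and noting that the end runs contribute $O(1)$ in expectation, gives \eqref{E-series}.

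The series converges locally uniformly in $\mu$, and uniformly in $L$, on the open set where $\int_0^2|\mu e^{-\mu t}|\,dt<1$. This set contains $[0,\infty)$, which proves the assertion on holomorphy. The Taylor coefficients are
\begin{equation}\label{E-Pm}
P_m(L)=\int_{[0,2]^m}(W_m-|\bm t|)\,d\bm t
+\sum_{l<m}\int_{[0,2]^l}(W_l-|\bm t|)\frac{(-4-|\bm t|)^{m-l}}{(m-l)!}\,d\bm t.
\end{equation}

Consecutive nonrandom blocks that include a long block can be merged into one long block without loss, because $1<2c$, $1+d<3c$ and $L>0$. Therefore $W_l=x_l$, where $x_0=s_0=y_0=0$ and
\begin{equation}\label{E-rec}
\begin{gathered}
s_k=x_{k-1}+t_k,\qquad y_k=\max(s_k,\ y_{k-1}+c),\\
x_k=\max(s_k,\ x_{k-2}+1,\ x_{k-3}+1+d,\ y_k-L).
\end{gathered}
\end{equation}
Split the cube $[0,2]^l$ according to the arguments at which these maxima are attained, using inclusion and exclusion for ties. Each piece is described by difference inequalities in the variables $s_k,x_k,y_k$, some of which are required to be tight. These include $0\leq s_k-x_{k-1}\leq2$. Lemma~\ref{L-slice} completes the proof.

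\subsection{Breakpoints of the Taylor Coefficients}

We prove Proposition~\ref{P-break}. Put
$$
N=2p+3g,\qquad j=p+2g,\qquad\text{so that}\qquad L_0=Nc-j,\quad 2j-N=g.
$$

\begin{lemma}\label{L-chain}
Let a graph contain a chain $y_0\to\cdots\to y_l$ of edges of weight $c$. Suppose that each $y_k$ is joined to the rest of the graph by one incoming edge of weight $0$ and at most one outgoing edge of weight $-L$. Suppose that all other weights are constants in $\mathbb Z+\mathbb Zd$.

If $l<N$, no cycle is resonant at $L_0$. If $l=N$, a resonant cycle consists of the incoming edge at $y_0$, the whole chain, the outgoing edge at $y_N$, and a path that avoids the chain.
\end{lemma}

\begin{proof}
The weight of a resonant cycle is $mc-m'L$ plus an element of $\mathbb Z+\mathbb Zd$, where $m'\neq0$ and $|m|\leq l$. It vanishes at $L_0$, so rational independence gives $m=m'N$. This is impossible for $l<N$.

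For $l=N$ we may orient the cycle so that $m=N$ and $m'=1$. It then contains the whole chain and one further edge at each end. The edge at $y_0$ contributes $0$ to $m'$ if it is incoming and $-1$ otherwise. The edge at $y_N$ contributes $1$ if it is outgoing and $0$ otherwise. The assertion follows.
\end{proof}

\subsubsection{Reduction to One Polytope}

The graph of \eqref{E-rec} has the form described in Lemma~\ref{L-chain}. Hence the terms with $l<N$ in formula \eqref{E-Pm} for $P_N$ are polynomial near $L_0$.

Choose $R\in(j,j+2-3c)$ outside $\mathbb Z+\mathbb Zc+\mathbb Zd$, and write
$$
W_N=R+(W_N-R)^+-(R-W_N)^+.
$$
To integrate $(W_N-R)^+$ over the cube, add the inequality $x_N\geq R$ to the pieces. A cycle through the new edge has nonzero weight at $L_0$. Any other resonant cycle would force $x_N=Nc-L_0=j<R$, by Lemma~\ref{L-chain}. Thus this integral is also polynomial near $L_0$.

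If some $t_k\geq2$, then $W_N\geq2+(N-1)c-2L>Nc-L+2-3c$, which exceeds $R$ for $L$ near $L_0$. It therefore remains to find a breakpoint at $L_0$ of
$$
V(L)=\int_{[0,\infty)^N}(R-W_N(\bm t))^+\,d\bm t.
$$

Change variables from $t_k$ to $s_k=x_{k-1}+t_k$. This triangular map is one-to-one and preserves volume. Introduce one more variable $s_{N+1}\in[x_N,R]$. Decomposing a partition at its last singleton gives
$$
x_{k-1}=\max_{0\leq i<k}(s_i+B_{k-i-1}),
$$
where $B_l$ is the best weight of a partition of $l$ indices into nonrandom blocks. It equals $\max(l/2,\,lc-L)$ for even $l$, and $\max((l-1)/2+d,\,lc-L)$ for odd $l\geq3$, while $B_1=c-L$.

Consequently, $V(L)$ is the volume of the polytope $Q$ defined by $s_0=0$, $s_{N+1}\leq R$, and the following inequalities for $0\leq i<k\leq N+1$:
\begin{align}
s_k-s_i&\geq(k-i-1)/2&&\text{if $k-i$ is odd},\label{E-odd}\\
s_k-s_i&\geq(k-i-2)/2+d&&\text{if $k-i\geq4$ is even},\label{E-even}\\
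s_k-s_i&\geq(k-i-1)c-L.\label{E-long}
\end{align}
Call the edges \eqref{E-odd} and \eqref{E-even} \emph{short} and the edges \eqref{E-long} \emph{long}. In terms of the \emph{heights} $h_k=2s_k-k$, the short edges say
$$
h_i-h_k\leq1\qquad\text{and}\qquad h_i-h_k\leq2-2d,
$$
respectively. In particular, $h_i-h_k\leq2$ for all $i<k$.

We now verify the conditions of Lemma~\ref{L-wall} with $\varepsilon=L_0-L$ and $r=3g+1$.

\subsubsection{The Shortest Resonant Cycles}

Let $\gamma$ be a resonant cycle, tight at a point $\bm s$. By the choice of $R$, it avoids the edge $s_{N+1}\leq R$. Introduce $y_m=\max_{i\leq m}(s_i+(m-i)c)$ for $0\leq m\leq N$. These variables satisfy
$$
y_m\geq s_m,\qquad y_m\geq y_{m-1}+c,\qquad s_{m+1}\geq y_m-L_0.
$$
Each tight long edge from $i$ to $k$ can be replaced by the tight path $s_i\to y_i\to\cdots\to y_{k-1}\to s_k$, which has the same weight as a function of $L$.

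After these replacements, $\gamma$ becomes a closed walk. Its signed edge counts decompose into cycles that use only its own edges, and one of these has nonconstant weight. By Lemma~\ref{L-chain}, we have $s_{N+1}=j$, and $\gamma$ contains a path of short edges from $0$ to $N+1$.

Along this path the height goes from $h_0=0$ to $h_{N+1}=g-1$. A step to a larger index is a descent, and a step to a smaller index is an ascent. Let $n_1,n_2$ be the numbers of descents of sizes $1$ and $2-2d$, and let $m_1,m_2$ be the corresponding numbers of ascents. Since $d$ is irrational,
$$
m_2=n_2,\qquad m_1-n_1=g-1.
$$

The first and last steps are descents, so there are at most $n_1+n_2-1$ runs of ascents. Each run rises by at most $2$. Since $2-2d>1$, it consists of one larger step or at most two unit steps. Hence $m_2+m_1/2\leq n_1+n_2-1$, which gives $n_1\geq g+1$. The length of the path is thus
$$
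2n_1+2n_2+g-1\geq3g+1,
$$
with equality only if $n_1=g+1$ and $n_2=0$.

The cycle $\gamma$ also contains a long edge, so it has at least $3g+2$ edges. In the case of equality, it consists of the long edge from $0$ to $N+1$ and a path with exactly $g+1$ descents. Oriented along the long edge, it has weight $Nc-L-j=\varepsilon$ and $g+1$ backward edges. This proves conditions 1 and 2.

\subsubsection{A Point With Exactly One Tight Cycle}

Divide the indices $1,\ldots,N$ into $p$ groups of two and $g$ groups of three consecutive indices, in the following order. Keep a running total $\xi$ that starts at $0$, increases by $2c-1$ after a two-group, and decreases by $2-3c$ after a three-group. Until $g$ three-groups have been placed, take a two-group if $\xi\leq1-c$ and a three-group otherwise.

During this stage $0\leq\xi\leq c$. Since $c<L_0$, formula \eqref{E-L0} shows that fewer than $p$ two-groups have been used. Append the remaining ones, so that $\xi$ increases to $L_0$.

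Consider a group that starts after index $m$ and is preceded by $\rho$ three-groups. Put $\nu=(m+\rho)/2$, so that the total before the group is $\xi=mc-\nu$. Assign the values $s_k$ as in the table, which also shows the heights and the numbers $q_k=kc-s_k$.
$$
\begin{array}{c|c|c}
&\text{two-group}&\text{three-group}\\\hline
s_k&\nu+\frac14,\ \nu+\frac34&\nu+1,\ \nu+1,\ \nu+1\\[2pt]
h_k&\rho-\frac12,\ \rho-\frac12&\rho+1,\ \rho,\ \rho-1\\[2pt]
q_k&\xi+c-\frac14,\ \xi+2c-\frac34&\xi+c-1,\ \xi+2c-1,\ \xi+3c-1
\end{array}
$$
Finally, put $s_0=0$ and $s_{N+1}=j<R$.

Inequality \eqref{E-long} says $q_k-q_i\leq L_0+c$. We have $q_0=0$ and $q_{N+1}=L_0+c$. All other $q_k$ lie strictly between these values. For a two-group this follows from $0\leq\xi<\xi+2c-1\leq L_0$ and $c>1/2$. For a three-group it follows from $1-c<\xi\leq c$ and $3c-1<L_0$. Thus all long inequalities hold, and only the one from $0$ to $N+1$ is tight.

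For the short edges, regard $0$ and $N+1$ as separate groups. Suppose that $i$ is in an earlier group than $k$, and that $\rho$ three-groups precede the group of $k$. Then $h_i\leq\rho$ and $h_k\geq\rho-1$, so $h_i-h_k\leq1<2-2d$. Equality $h_i-h_k=1$ holds exactly when $i$ is $0$ or the first index of a three-group, and $k$ is the last index of the next three-group, or $N+1$ if there is none. In these cases $k-i$ is odd.

Within a group, short edges join only neighbours. They are tight in three-groups and slack in two-groups. Hence all short inequalities hold, and the tight ones form a single path from $0$ to $N+1$ with $3g+1$ edges. This proves condition 3, and Proposition~\ref{P-break} follows from Lemma~\ref{L-wall}.

\subsection{A Third-Order Matrix: Proof of Theorem~\ref{T-main}}

We use the following form of the two-constants theorem \cite[Chapters 4 and 5]{Ransford}. Let $D\subset\mathbb C$ be a bounded domain, $E\subset D\cap\mathbb R$ a compact set of positive length, and $K\subset D$ a compact set. There is $\kappa\in(0,1)$ such that
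\begin{equation}\label{E-two}
\sup_K|\varphi|\leq\bigl(\sup_E|\varphi|\bigr)^\kappa\bigl(\sup_D|\varphi|\bigr)^{1-\kappa}
\end{equation}
for every bounded holomorphic $\varphi$ on $D$. If $E$ is an interval, then $\kappa$ can be made arbitrarily close to $1$ by taking for $K$ a thin neighbourhood of $E$. Our use of \eqref{E-two} follows the idea of Bernstein's theorem on separately analytic functions.

\subsubsection{Dependence on the Constants}

For part (b), normalize $b=1$ and use $L$ in place of $a_{13}$. Fix a point $L_0$ as in Proposition~\ref{P-break}, a number $M>0$, and the domain $D$ of Proposition~\ref{P-series}. For $k\geq1$ and $0<h<(L_0-3c+1)/k$ with $h<2c-L_0$, form the finite difference
$$
\varphi_{k,h}(\mu)=\sum_{i=0}^k(-1)^i\binom ki F\bigl(\mu,L_0+(1-i)h\bigr).
$$
It is bounded on $D$ uniformly in $h$.

Let $J\neq0$ be the difference of the right and left polynomial pieces of $P_N$ at $L_0$. Only one node of the finite difference lies to the right of $L_0$. Hence, if $k$ exceeds the degree of the left piece and $h$ is small, the coefficient of $\mu^N$ in $\varphi_{k,h}$ equals $J(L_0+h)$.

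Let $E_0$ be the Borel set of $\mu\in[0,M]$ such that $\sup_hh^{-k}|\varphi_{k,h}(\mu)|<\infty$ for every $k$. It contains every rate in $(0,M]$ for which $\lambda$ is $C^\infty$ in $L$ near $L_0$. Suppose that $E_0$ has positive measure. Removing a set of sufficiently small measure for each $k$, we obtain a compact set $E$ of positive measure and constants $C_k$ with $|\varphi_{k,h}|\leq C_kh^k$ on $E$.

Apply \eqref{E-two} with $K$ a small disc around $0$. Cauchy's estimate gives
$$
J(L_0+h)=O(h^{\kappa k})\qquad\text{as }h\downarrow0
$$
for all large $k$, with $\kappa$ independent of $k$. This contradicts $J\neq0$, so $E_0$ is a null set. Taking the union over integers $M$ and over the countable dense set of points $L_0$ proves (b).

For (a), suppose that $\lambda(\mu_0,\cdot)$ is $C^\infty$ on a nonempty open set $O\subset\mathcal K$. Choose a point of $O$ at which $b,c,d$ are rationally independent. By \eqref{E-scale}, for all $\mu$ near $\mu_0$ the function $\lambda$ is $C^\infty$ in $a_{13}$ near this point. This contradicts (b).

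\subsubsection{Dependence on the Rate}

We first recall an argument of Hurwitz \cite{Hurwitz}, which shows that only countably many power series over a countable field of characteristic zero satisfy algebraic differential equations over that field.

For such a series $Y(\mu)$, take an equation $\Phi=0$ of least order $r$ and then of least degree in $Y^{(r)}$. The linearization of $\Phi$ at $Y$ is a nonzero differential operator. It sends a series $Z=\mu^m+\cdots$ to $\chi(m)\mu^{m+m_0}+\cdots$, where the nonzero polynomial $\chi$ and the integer $m_0$ are fixed. The nonlinear terms of $\Phi(Y+Z)$ have order at least $2(m-r)$. Thus no other solution agrees with $Y$ to sufficiently high order, and $Y$ is determined by $\Phi$ and finitely many coefficients. This proves the claim.

Now let $\mathbb F=\mathbb Q(c,d)$, and discard the countably many $L$ that are algebraic over $\mathbb F$. Near any remaining $L$, each $P_m$ is a polynomial $P_{m,L}\in\mathbb F[T]$. Define
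$$
S_L=\sum_mP_{m,L}(T)\mu^m\in\mathbb F(T)[[\mu]].
$$

Suppose that $\lambda$ satisfies an algebraic differential equation on some interval of rates. Then so does $F=\lambda-1/\mu$, and by analytic continuation so does its Taylor series at $0$. The equation is a linear dependence among monomials in $\mu,F,F',\ldots$, which are series over $\mathbb F(L)$. Its coefficients can therefore be chosen in $\mathbb F(L)\cong\mathbb F(T)$. Hence $S_L$ belongs to a fixed countable set.

For a given series $S$, the set of $L$ with $S_L=S$ is nowhere dense. Otherwise, by continuity, every $P_m$ would be a polynomial on one common interval, contrary to Proposition~\ref{P-break}. The exceptional values of $L$ thus form a meagre set, which proves (c).

\subsection{A Second-Order Matrix: Proof of Theorem~\ref{T-two}}

Without random entries, $\lambda=\max(a_{11},a_{22},(a_{12}+a_{21})/2)$. Assume that there is a random entry. Let $c_{ij}$ be the entry $(i,j)$ if it is constant, and $0$ otherwise. Put $M_m=\|\bm z(m)\|$ and $e_m=\mathsf EM_m$.

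\subsubsection{Cycle Weights}

Form the layered graph with edges $z_j(k-1)\to z_i(k)$ of weight $c_{ij}$. Identify $z_1(0)$ and $z_2(0)$ with the root, and join $z_1(m),z_2(m)$ to a final vertex $M_m$ by edges of weight $0$. Subdivide each random edge by the variable $z_j(k-1)+t$, where $t\geq0$ is the value of the entry. As in Appendix~\ref{A-series}, $e_m$ is a signed sum of at most $3^{2m+1}$ integrals over polyhedra described by this graph.

Ignore the subdividing vertices. A cycle either lies between two adjacent layers or crosses every gap that it spans exactly twice. In each inner gap, its two edges are disjoint and are traversed in opposite directions. They contribute $\pm(c_{11}-c_{22})$ if they are parallel and $\pm(c_{12}-c_{21})$ if they cross. Successive crossings contribute with opposite signs. Hence every cycle weight has the form
$$
l(c_{11}-c_{22})+\omega,\qquad l\in\mathbb Z,
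$$
where $\omega$ belongs to a finite set of integer combinations of the $c_{ij}$. This set does not depend on $m$, and we include $0$ in it.

Let $H$ be the union of the zero sets of all these affine functions of $\bm\theta$, omitting those that vanish identically. The family of zero sets is finite if $c_{11}\equiv c_{22}$, and otherwise it is locally finite away from $\{c_{11}=c_{22}\}\subset H$. Thus $H$ is a closed countable union of hyperplanes. Fix a closed cube $U$ of parameters that is disjoint from $H$, and a bounded complex neighbourhood of $U$ that is a product of domains. Below, $C$ denotes constants independent of $m$.

\subsubsection{Holomorphic Extension of the Means}

On $U$ the signs of all cycle weights are fixed. Each polyhedron therefore has a common triangulation into simplices, possibly unbounded, with vertices affine in $\bm\theta$ and fixed recession directions. At a vertex, $M_m=O(m)$, since it is a signed sum of weights along a tree. The sum of all random entries is at most $8M_m$, because a path can use any prescribed entry at every second step.

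Write the integral over a simplex in barycentric and ray coordinates. The Jacobian is a polynomial in $\bm\theta$ of degree at most $4m$, with constant sign on $U$. Expansion in Legendre polynomials shows that its modulus on the complex neighbourhood is at most $C^m$ times the integral of its modulus over $U$.

The function $M_m$ and the exponent in the joint density are affine in $\bm\theta$. By the bounds at the vertices, their values at a complex $\bm\theta$ differ by $O(m)$ from those at any point of $U$. Thus the integral extends holomorphically. Its modulus is at most $C^m$ times the average over $U$ of the expectation of $M_m+Cm$ on that simplex. Summing over simplices and polyhedra, we obtain a holomorphic extension of $e_m$ with $|e_m|\leq C^m$.

\subsubsection{Passage to the Limit}

We use the loss of memory caused by a product of rank one \cite{Mairesse}. Let $K>0$ bound the constants on $U$. With a fixed positive probability, three consecutive matrices have all entries at most $K$, except for one prescribed random entry of the middle matrix, which exceeds $3K$. Their product then has entries of the form $u_i+v_j$, and so does every product containing it.

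Write $M[i,k]=\|A(k)\cdots A(i)\|$. The second difference $\delta_m=e_m-2e_{m-1}+e_{m-2}$ is the expectation of
$$
M[1,m]-M[2,m]-M[1,m-1]+M[2,m-1].
$$
This expression has modulus at most $\|A(1)\|$. It vanishes if such a triple occurs among $A(2),\ldots,A(m-1)$. Hence $|\delta_m|\leq C\varrho^m$ on $U$ for some $\varrho<1$, and
$$
\lambda=e_1+\sum_{m\geq2}\delta_m.
$$

On the complex neighbourhood we have $|\delta_m|\leq C^m$. Apply \eqref{E-two} to one coordinate of $\bm\theta$ at a time, with $\kappa$ close to $1$. It follows that $\delta_m$ decays geometrically on a smaller complex neighbourhood of $U$. The series converges uniformly there, and so $\lambda$ is analytic outside $H$.

\end{document}
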